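\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\title{Hidden Markov approximation of confined analytic stochastic hybrid
systems and the testability of feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a stochastic hybrid system, a discrete state drives a diffusion in
$\mathbb{R}^d$, and the diffusion feeds back on the switching rates.
We ask whether a record of length $T$ can reveal this feedback when the
discrete states may have unresolved substates.
We assume additive noise, confining drifts, and coefficients that are analytic
with uniform bounds in a complex tube, each rate being positive or identically
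zero.
First, we construct a model without feedback, driven by an autonomous Markov
chain with $O((\log T)^{5d+4})$ states, that reproduces the joint law of the two
paths within $1/T$ in total variation.
For gradient drifts, and so always when $d=1$, it is a Markov-switching
Ornstein--Uhlenbeck process.
Then we consider irreducible systems in which the product of the rates around
some cycle is not constant, with both components observed.
We show that at least of order $\log T/\log\log T$ states are necessary.
We also show that the extra force an arbitrary autonomous environment needs in
order to imitate the feedback has the sharp threshold
$(\gamma/2)\log T/\log\log T$, with an explicit constant $\gamma$.
\end{abstract}

\section{Introduction}
By a stochastic hybrid system (SHS) we mean a Markov process $Z=(X,Y)$ on
$S=\{1,\dots,k\}\times\mathbb{R}^d$ with generator
\begin{equation}\label{gen}
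 \cL f(i,y)=\frac12\Delta f(i,y)+\langle\mu_i(y),\nabla f(i,y)\rangle
 +\sum_{j=1}^k q_{ji}(y)f(j,y).
\end{equation}
Here $q_{ji}(y)\ge0$, $j\neq i$, is the rate of switching from $i$ to $j$ at the
position $y$, and $q_{ii}=-\sum_{j\ne i}q_{ji}$. A constant noise level has been
scaled to one. We fix $Z_0=z_0=(i_0,y_0)$ and write $P$ for the law of $Z$.
The dependence of the rates on $y$ is called {\it feedback}.

By a hidden Markov model (HMM) we mean a system without feedback whose discrete
state may be only partly resolved. It consists of a Markov chain $\xi$ on a
finite set $\cA$ with constant rates, an independent Brownian motion $\tilde W$,
and
\begin{equation}\label{hmm}
 \dd Y_t=b_{\xi_t}(Y_t)\dd t+\dd\tilde W_t,\qquad Y_0=y_0,\qquad X_t=\chi(\xi_t).
\end{equation}
The drifts $b_\alpha$ are Borel and of at most linear growth, and
$\chi:\cA\to\{1,\dots,k\}$ is any map.
Let $\mathcal{H}_N$ be the set of laws of $(X,Y)$ under HMMs with at most $N$
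states.

Fukasawa~\cite{F} extended the filter and the EM algorithm of Elliott et
al.~\cite{El} from hidden Markov models to SHS. His motivation was the dynamics
of single molecules whose switching rates depend on their position.
Cheng~\cite{Ch} has recently proved filter stability and local asymptotic
normality with position-dependent rates. See \cite{YZ} for the general theory of
SHS. In \cite{F,Ch} the number of discrete states is part of the model. In an
experiment it is seldom known, and a state may hide several substates.
One then wants to know whether feedback is a property of the data or only of
the fitted model. Does the switching sense the position, or does an autonomous
chain cause both the switches and the motion?

We study this question under two conditions stated in Section~2: (A) the
coefficients are analytic with uniform bounds, each rate being positive or
identically zero, and (B) the drifts are confining.
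The main result is that $P$ is within $1/T$ of $\mathcal{H}_N$, in total
variation on $[0,T]$, for some
\[
 N=O\bigl((\log T)^{5d+4}\bigr).
\]
So a test that is valid for HMMs of this size has asymptotically no power beyond
its level. This holds even if $X$ is observed along with $Y$.
If the $\mu_i$ are gradients, the drifts $b_\alpha$ can be taken affine, so that
the nonlinearity of the drift disappears together with the feedback.

We prove two converses when both $X$ and $Y$ are observed, the system is
irreducible, and the product of the rates around some cycle is not constant.
If the cycle products include $\nu$ functionally independent ones, then $P$ can
be separated from all HMMs with at most $c(\log T/\log\log T)^\nu$ states.
If instead we allow any autonomous environment but bound the extra force that it
exerts, then separation is possible below $(\gamma/2)\log T/\log\log T$ and
impossible above it. The constant $\gamma$ is given in (\ref{gamma}).
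The exponents $\nu$ and $5d+4$ do not match, and we prove no converse for the
observation of $Y$ alone.

That a flexible null hypothesis can have a very large closure is a known
phenomenon; see Bickel and B\"uhlmann~\cite{BB} for linear processes.
The point here is how few states are needed.
Our comparison of laws is an approximate form of the intertwining criterion of
Rogers and Pitman~\cite{RP}, and the role of finitely generated invariant cones
goes back to Heller~\cite{He}. Approximate intertwinings of finite chains are
studied in \cite{ACGM}, and exact intertwinings of special diffusions with
countable chains in \cite{MP}.
The usual Markov chain approximations of a diffusion~\cite{KD} have an error
that is a power of the mesh, which would lead to a power of $T$ for $N$.
Schemes of high order have negative weights and do not define a chain.
We obtain positivity and exponential accuracy together by expanding the error
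of a first-order scheme in narrower Gaussian kernels.
A static relative of this step is the approximation of normal mixtures with
logarithmically many components~\cite{GV}.
The converses use two classical ideas: the finite rank of a function of a finite
chain (Gilbert~\cite{Gi}), and the fact that the future of an exogenous input
carries no information on past noise (Sims~\cite{Si}).

In Section~2 we state the conditions and compare the laws of an SHS and an HMM.
In Section~3 we construct the HMM. In Section~4 we bound the number of states
from below. In Section~5 we find the critical force.

\section{A comparison by intertwining}
We assume the following throughout.
\begin{itemize}
\item[(A)] For some $\rho>0$, all $\mu_i$ and $q_{ji}$ extend holomorphically to
the tube $\{y\in\mathbb{C}^d:|\mathrm{Im}\,y|<\rho\}$, and $\nabla\mu_i$ and
$q_{ji}$ are bounded there. For $j\ne i$, either $q_{ji}\equiv0$, or $q_{ji}$ has
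no zero in the tube and $\nabla q_{ji}/q_{ji}$ is bounded there.
\item[(B)] For each $i$,
$\limsup_{|y|\to\infty}\langle\mu_i(y),y\rangle/|y|<0$ on $\mathbb{R}^d$.
\end{itemize}
Elastic drifts $\mu_i(y)=-(y-a_i)$ with logistic rates are an example.
By Cauchy's estimate, the derivatives of each positive order of $\mu_i$, of
$q_{ji}$, and of the logarithms of the nonzero rates are bounded on
$\mathbb{R}^d$.
The system is {\it irreducible} if the directed graph with edges $i\to j$ for
$j\ne i$, $q_{ji}\not\equiv0$, is strongly connected.
We write $\|P-\tilde P\|_T=\sup_E|P(E)-\tilde P(E)|$, where $E$ ranges over events
determined by $(X,Y)$ on $[0,T]$. Positive constants $c,C$ may depend on the
system and change from line to line.

We will use the standard description of $P$ by its complete likelihood.
For a step path $x$ with jump times $t_1<\dots<t_m$ in $(0,T)$, let $P^x$ be the
law of the diffusion $\dd Y_t=\mu_{x_t}(Y_t)\dd t+\dd W_t$. Let $q_{(l)}$ be the
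rate function of the $l$th jump of $x$. Then
\begin{equation}\label{law}
\begin{split}
 &P(X\in\dd x,\ Y\in\dd\omega)
 =H^x_{0,T}(\omega)\,P^x(\dd\omega)\,\dd t_1\cdots\dd t_m,\\
 &H^x_{t,T}=\prod_{t<t_l\le T}q_{(l)}(Y_{t_l})\,
 \exp\int_t^Tq_{x_sx_s}(Y_s)\dd s .
\end{split}
\end{equation}

\begin{lem}\label{rec}
For all $T,R>0$,
\begin{equation}\label{exit}
 P\Bigl(\sup_{t\le T}|Y_t|\ge R\Bigr)\le C(1+T)e^{-cR}.
\end{equation}
If the system is irreducible, then for each $i$ and each ball $B$ there is $c>0$
such that $P_z(Z_1\in\{i\}\times\dd y)\ge c\,\dd y$ on $B$ for
$z\in\{i\}\times B$. Moreover, the proportion of integers $m<T$ with
$Z_m\in\{i\}\times B$ converges almost surely to a positive constant.
\end{lem}
{\it Proof:} By (B), $V(y)=\exp(c\sqrt{1+|y|^2})$ satisfies $\cL V\le-c'V+C$ for
small $c$ and some $c'>0$. Optional stopping gives (\ref{exit}).
In (\ref{law}), keep only the paths $x$ that reach $i$ by time $1/2$ along a fixed
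route in the graph and then stay there.
The weight $H^x_{0,1}$ is bounded below if $Y$ remains in a large ball until time
$1/2$. The diffusion with drift $\mu_i$ has a continuous positive transition
density. This gives the minorization, uniformly for $z$ in any compact set.
Together with the drift condition it makes $(Z_m)$ positive Harris recurrent,
with an invariant law that charges $\{i\}\times B$.
The last claim is the law of large numbers for such chains \cite{MT}.
\hfill////\\

Consider an HMM whose chain jumps from $\alpha'$ to $\alpha$ at the rate
$r_{\alpha\alpha'}$, and put
$r_{\alpha\alpha}=-\sum_{\alpha'\neq\alpha}r_{\alpha'\alpha}$.
In the next theorem, $\beta_\alpha(z)$ plays the role of the conditional
probability of $\xi_t=\alpha$ given a past of $(X,Y)$ that ends at $z$.

\begin{thm}\label{comp}
For $\alpha\in\cA$, let $\beta_\alpha$ be a function on $S$ that is positive on
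$\{\chi(\alpha)\}\times\mathbb{R}^d$, zero elsewhere, and of class $C_b^2$ in $y$.
Assume that the drifts of the HMM are
\[
 b_\alpha=\mu_{\chi(\alpha)}+\nabla\log\beta_\alpha(\chi(\alpha),\cdot),
\]
that they are smooth with bounded derivatives of each positive order, and that
\begin{equation}\label{defect}
 \sum_\alpha\Bigl(\sum_{\alpha'}r_{\alpha\alpha'}\beta_{\alpha'}
 -\cL\beta_\alpha\Bigr)^+\le\epsilon\quad\text{on } S.
\end{equation}
Put $u=\sum_\alpha\beta_\alpha$, and let $\xi_0=\alpha$ with probability
$\beta_\alpha(z_0)/u(z_0)$. Then the law $\tilde P$ of $(X,Y)$ under the HMM
satisfies
\[
 \|P-\tilde P\|_T\le\frac{\sup u+\epsilon T}{u(z_0)}-1 .
\]
\end{thm}
{\it Proof:} Let $\tilde\cL$ and $\tilde P_t$ be the generator and the semigroup
of $(\xi,Y)$, and let $P_t$ be the semigroup of $Z$. Put
$\Lambda f(i,y)=\sum_\alpha\beta_\alpha(i,y)f(\alpha,y)$.
By the choice of $b_\alpha$, the derivatives of $f$ cancel in
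\[
 (\Lambda\tilde\cL f-\cL\Lambda f)(i,y)=\sum_\alpha f(\alpha,y)
 \Bigl(\sum_{\alpha'}r_{\alpha\alpha'}\beta_{\alpha'}-\cL\beta_\alpha\Bigr)(i,y).
\]
This is at most $\epsilon$ when $0\le f\le1$.
Let $0\le f\le1$ be smooth with bounded derivatives. Differentiating the flow of
(\ref{hmm}) for a fixed path of $\xi$ shows that $\tilde P_tf$ is of class $C_b^2$
in $y$, and it solves the backward equation. By It\^o's formula,
$s\mapsto\Lambda\tilde P_{t-s}f(Z_s)+\epsilon s$ is a bounded submartingale. Hence
\begin{equation}\label{onestep}
 \Lambda\tilde P_tf\le P_t\Lambda f+\epsilon t .
\end{equation}
At a fixed point of $S$, both terms containing $f$ are integrals against finite
measures. So (\ref{onestep}) extends to all Borel $f$ with $0\le f\le1$.

We claim that for $0<t_1<\dots<t_m$, Borel $F:S^m\to[0,1]$ and $z=(i,y)$,
\[
 \sum_\alpha\beta_\alpha(z)\tilde E_{(\alpha,y)}[F(Z_{t_1},\dots,Z_{t_m})]
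 \le E_z[F(Z_{t_1},\dots,Z_{t_m})u(Z_{t_m})]+\epsilon t_m .
\]
For $m=1$ this is (\ref{onestep}). For $m>1$, apply (\ref{onestep}) with $t=t_1$ to
\[
 f(\alpha,y)=\tilde E_{(\alpha,y)}
 [F((\chi(\alpha),y),Z_{t_2-t_1},\dots,Z_{t_m-t_1})].
\]
In every nonzero term of $\Lambda f(z_1)$ the first argument of $F$ equals $z_1$.
So the induction hypothesis bounds $\Lambda f(z_1)$, and the claim follows.
Approximating an event $E$ by cylinder sets, we get
$u(z_0)\tilde P(E)\le P(E)\sup u+\epsilon T$, which gives the result.
\hfill////

\section{A finite-state model without feedback}
The construction is suggested by an exact example. Let $\theta_t$ be a Brownian
motion with $\theta_0\sim\mathcal{N}(y_0,sI)$, and let
$\dd Y_t=-s^{-1}(Y_t-\theta_t)\dd t+\dd\tilde W_t$ with $\tilde W$ independent of
$\theta$. The Kalman--Bucy filter gives
$E[\theta_t\,|\,Y_r,\ r\le t]=Y_t$, so $Y$ is a Brownian motion.
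A particle held in an autonomously moving trap thus looks free.
We will let both the centre and the width of the trap move on finite grids.

Let $n$ be a large integer, and put
\[
 s_0=n^{-5},\quad \eta=n^{-6},\quad \delta=n^{-9},\quad h=n^{-4},\quad
 \varrho=100\,n^{-3/2},
\]
\[
 \Gamma=\{z\in h\mathbb{Z}^d:|z|\le3n^{-5/2}\}.
\]
Let $\varphi_s$ be the density of $\mathcal{N}(0,sI)$, extended to an entire
function. We write $O^*(a)$ for a quantity bounded in absolute value by $n^Ca$,
uniformly in all other variables, for large $n$.

\begin{lem}\label{gauss}
Let $n$ be large and $s\in[s_0,2s_0]$. Let $f$ be holomorphic on
$\{y\in\mathbb{C}^d:|y|<\varrho\}$, real at real points, with $|f-1|\le1/2$.
Then there are $p_z\ge0$, $z\in\Gamma$, with $\sum_zp_z\le3$ and
\[
 f(y)\varphi_s(y)=\sum_{z\in\Gamma}p_z\varphi_{s-\eta}(y-z)+O^*(e^{-n}),
 \qquad y\in\mathbb{R}^d,\ |y|\le2\sqrt{ns}.
\]
\end{lem}
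{\it Proof:} Let $\Pi$ be the Taylor polynomial of $f-1$ of degree $n$.
By Cauchy's estimate on complex lines, the homogeneous part of $f-1$ of degree $j$
is bounded by $\frac12(|y|/\varrho)^j$. In particular $|f-1-\Pi|\le e^{-n}$ for
$|y|\le2\sqrt{ns}$.
Let $G$ be a standard Gaussian vector, put $\sigma^2=s(s-\eta)/\eta\le4n^{-4}$, and
define
\[
 F(z)=1+E\Bigl[\Pi\Bigl(\frac s\eta z+\sqrt{-1}\,\sigma G\Bigr)\Bigr].
\]
This is a polynomial, real at real points. Write $x=n^{5/2}|z|$.
Since $(E|G|^j)^{1/j}\le\sqrt{2n}$ for $1\le j\le n$,
\begin{equation}\label{growth}
 |F(z)-1|\le\frac12\sum_{j=0}^n\Bigl(\frac{2x+3}{100}\Bigr)^j\le e^{nx/25},
 \qquad z\in\mathbb{C}^d .
\end{equation}
On $\Gamma$ we have $x\le3$, and the first bound gives $0\le F\le2$.
So $p_z=h^d\varphi_\eta(z)F(z)$ is nonnegative, and $\sum_zp_z\le3$ because
$h^2/\eta\to0$.

Put $\tau=\eta(s-\eta)/s\in[\eta/2,\eta]$ and $a=\eta y/s$, so that
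$|a|\le2n^{-3}$. From
$\varphi_\eta(z)\varphi_{s-\eta}(y-z)=\varphi_s(y)\varphi_\tau(z-a)$ we get
\[
 \sum_{z\in\Gamma}p_z\varphi_{s-\eta}(y-z)
 =\varphi_s(y)\,h^d\sum_{z\in\Gamma}\varphi_\tau(z-a)F(z).
\]
For $x>3$, (\ref{growth}) gives $\varphi_\tau(z-a)|F(z)|\le n^Ce^{-nx^2/3}$.
Extending the last sum to $h\mathbb{Z}^d$ therefore costs $O^*(e^{-n})$.
At $\omega=2\pi l/h$, $l\in\mathbb{Z}^d\setminus\{0\}$, the Fourier transform of
$\varphi_\tau(\cdot-a)F$ has modulus
\[
 e^{-\tau|\omega|^2/2}\bigl|E[F(a-\sqrt{-1}\,\tau\omega+\sqrt\tau G)]\bigr|
 \le e^{Cn-\tau|\omega|^2/4}\le e^{Cn-n^2|l|^2},
\]
where we used (\ref{growth}) and $n^{7/2}/25\le|\omega|/4$.
By Poisson summation,
\[
 h^d\sum_{z\in\Gamma}\varphi_\tau(z-a)F(z)
 =1+E[\Pi(y+\sigma(G'+\sqrt{-1}\,G))]+O^*(e^{-n}),
\]
where $G'$ is an independent copy of $G$. The law of $G'+\sqrt{-1}\,G$ is invariant
under multiplication by complex numbers of modulus one. So the expectation equals
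$\Pi(y)$, and the result follows.
\hfill////

\begin{thm}\label{main}
Assume (A) and (B). Let $U_1,\dots,U_k$ be holomorphic in the tube, real on
$\mathbb{R}^d$, with $|\nabla U_i(y)|\le C(1+|y|)$ in the tube.
For every sufficiently large $T$ there is an HMM with at most $C(\log T)^{5d+4}$
states and drifts of the form
\begin{equation}\label{drift}
 b_\alpha(y)=\mu_i(y)-\nabla U_i(y)-\frac{y-\theta_\alpha}{s_\alpha},\qquad
 i=\chi(\alpha),\quad s_\alpha>0,
\end{equation}
whose law $\tilde P$ satisfies $\|P-\tilde P\|_T\le1/T$.
\end{thm}
{\it Proof:} Let $n=\lceil A\log T\rceil$ with a large constant $A$.
Until the last paragraph we replace $U_i(y)$ by $\zeta(y/n)U_i(y)$, where $\zeta$
is smooth, compactly supported, and equal to one on $\{|y|\le3\}$. Then
$\nabla U_i$ and $\Delta U_i$ are $O(n)$ on $\mathbb{R}^d$.

Let $\cA$ consist of the triples $\alpha=(i,s,\theta)$ with
\[
 1\le i\le k,\qquad s\in\{s_0,s_0+\delta,\dots,2s_0\},\qquad
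 \theta\in h\mathbb{Z}^d,\ |\theta|\le2n .
\]
It has $O(n^{5d+4})$ elements. Note that $\eta$ is a multiple of $\delta$.
Put $\chi(\alpha)=i$ and
\[
 g_\alpha(j,y)=1_{\{j=i\}}\,e^{U_i(\theta)-U_i(y)}\varphi_s(y-\theta).
\]
We use the same formula for triples outside $\cA$. All the functions of this form
that occur below are $O^*(1)$.\\

\noindent{\it Step 1: the action of $\cL$.}
We show that for $\alpha=(i,s,\theta)\in\cA$,
\begin{equation}\label{expand}
\begin{split}
 \cL g_\alpha={}&\frac{1_{\{s<2s_0\}}}{\delta}
 \bigl(g_{(i,s+\delta,\theta)}-g_\alpha\bigr)-m_\alpha g_\alpha\\
 &+\sum_{j=1}^k\sum_{z\in\Gamma}a_\alpha(j,z)\,g_{(j,s-\eta,\theta+z)}
 +\varepsilon_\alpha ,
\end{split}
\end{equation}
where $m_\alpha\ge0$, $a_\alpha\ge0$, $\varepsilon_\alpha=O^*(e^{-n})$ on $S$, and
\begin{equation}\label{mass}
 \sum_{j,z}a_\alpha(j,z)=
 \begin{cases}O(n^5),&s<2s_0,\\ O(n^7),&s=2s_0.\end{cases}
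\end{equation}

Put $v_i=\mu_i-\nabla U_i$ and
$c_i=q_{ii}+\frac12|\nabla U_i|^2-\frac12\Delta U_i-\langle\mu_i,\nabla U_i\rangle$.
Since $\frac12\Delta\varphi_s=\partial_s\varphi_s$, for $s<2s_0$ we have
\[
 e^{U_i(\theta+y)-U_i(\theta)}\cL g_\alpha(i,\theta+y)
 =\frac{\varphi_{s+\delta}(y)-\varphi_s(y)}{\delta}+F_\alpha(y)\varphi_s(y),
\]
\[
 F_\alpha(y)=c_i(\theta+y)-\frac{\langle v_i(\theta+y),y\rangle}{s}
 +\frac1{\varphi_s(y)}\Bigl(\partial_s\varphi_s
 -\frac{\varphi_{s+\delta}-\varphi_s}{\delta}\Bigr)(y).
\]
The function $F_\alpha$ extends holomorphically to the complex ball
$|y|<\varrho$. There its first two terms are $O(n^2)$ and $O(n^{9/2})$.
Also $\partial_s\log\varphi_s=O(n^7)$ and $\partial_s^2\log\varphi_s=O(n^{12})$ on
this ball. As $\delta n^7\to0$, Taylor's formula in $s$ shows that the third term
is $O(\delta n^{14})$. Thus $F_\alpha=O(n^5)$.
For $s=2s_0$ we omit the difference quotient from both displays, and then
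$F_\alpha=O(n^7)$.
In either case put $m_\alpha=1+2\sup_{|y|<\varrho}|F_\alpha|$, write
\[
 F_\alpha\varphi_s=-m_\alpha\varphi_s+m_\alpha(1+F_\alpha/m_\alpha)\varphi_s,
\]
and apply Lemma~\ref{gauss} to $1+F_\alpha/m_\alpha$.

For $j\ne i$ with $q_{ij}\not\equiv0$,
\[
 e^{U_j(\theta+y)-U_j(\theta)}\cL g_\alpha(j,\theta+y)
 =q_{ij}(\theta)f(y)\varphi_s(y),\qquad
 f(y)=\frac{(q_{ij}e^{U_j-U_i})(\theta+y)}{(q_{ij}e^{U_j-U_i})(\theta)} .
\]
By (A), $\log f=O(n\varrho)=o(1)$ on the complex ball, so Lemma~\ref{gauss} applies
again. For every $j$,
\[
 e^{U_j(\theta)-U_j(\theta+y)}\varphi_{s-\eta}(y-z)
 =e^{U_j(\theta)-U_j(\theta+z)}g_{(j,s-\eta,\theta+z)}(j,\theta+y),
\]
and the exponential factor on the right is at most $2$ for $z\in\Gamma$.
This defines $a_\alpha$, proves (\ref{mass}), and proves (\ref{expand}) at the
positions $\theta+y$ with $|y|\le2\sqrt{ns}$.
For $|y|>2\sqrt{ns}$ we have $|z|=o(|y|)$ on $\Gamma$ and $n|y|=o(|y|^2/s)$.
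There every term of (\ref{expand}) other than $\varepsilon_\alpha$ is bounded by
$n^C(1+|y|)^2e^{-|y|^2/(3s)}=O^*(e^{-n})$. So (\ref{expand}) holds on all of $S$.

We rewrite (\ref{expand}) as
\begin{equation}\label{matrix}
 \cL g_\alpha=\sum_{\alpha'\in\cA}M_{\alpha'\alpha}g_{\alpha'}
 +\ell_\alpha+\varepsilon_\alpha ,
\end{equation}
where $\ell_\alpha$ collects the terms whose index is outside $\cA$.
The off-diagonal entries of $M$ are nonnegative. We have
$0\le\ell_\alpha=O^*(1)$, and $\ell_\alpha=0$ unless $s<s_0+\eta$ or
$|\theta|>2n-1$.

Let $V_\alpha=\exp((2s_0-s)/\eta)$. Since
$(e^{-\delta/\eta}-1)/\delta\le-n^6/2$, the widening term in (\ref{expand})
dominates the narrowing terms when $s<2s_0$. By (\ref{mass}),
\begin{equation}\label{lyap}
 \sum_{\alpha'}M_{\alpha'\alpha}V_{\alpha'}\le-V_\alpha+Cn^7,\qquad\alpha\in\cA .
\end{equation}

\noindent{\it Step 2: a partition of unity.}
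By Poisson summation, the function
\[
 h^d\sum_{\theta\in h\mathbb{Z}^d,\ |\theta|\le2n-1}\varphi_{2s_0}(y-\theta)
\]
is at most $1+O^*(e^{-n})$ everywhere and equals $1+O^*(e^{-n})$ for $|y|\le n$.
For each $i$, expand each of its terms as in Step~1, applying Lemma~\ref{gauss} to
$f=e^{U_i(\theta+\cdot)-U_i(\theta)}$.
We obtain weights $w_\alpha(0)\ge0$, carried by the states with $s=2s_0-\eta$, such
that $u_0=\sum_\alpha w_\alpha(0)g_\alpha$ has the same two properties.

Let $w(t)=e^{tM}w(0)\ge0$ and $u_t=\sum_\alpha w_\alpha(t)g_\alpha$.
By (\ref{matrix}) and It\^o's formula,
\begin{equation}\label{dynkin}
 u_t(z)=E_z[u_0(Z_t)]-\int_0^t\sum_\alpha w_\alpha(t-r)
 E_z[(\ell_\alpha+\varepsilon_\alpha)(Z_r)]\dd r .
\end{equation}
Since $g_\alpha(i,\theta)\ge1$, we have $w_\alpha(t)\le\sup u_t$.
Drop the $\ell_\alpha$ from (\ref{dynkin}) and use Gronwall's lemma. For large $A$
this gives
\begin{equation}\label{upper}
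 \sup u_t\le1+O^*(T^3e^{-n}),\qquad\sum_\alpha w_\alpha(t)=O^*(1),
 \qquad t\le T^3 .
\end{equation}
Now (\ref{lyap}) gives $\sum_\alpha w_\alpha(t)V_\alpha=O^*(1)$ for $t\le T^3$.
Hence the states with $s<s_0+\eta$ have total weight $O^*(e^{-n})$.
If $|\theta|>2n-1$, then $\ell_\alpha=O^*(e^{-n})$ on $\{|y|\le n\}$.
Using these bounds and (\ref{exit}) in (\ref{dynkin}), we get
\begin{equation}\label{lower}
 u_t(z_0)\ge1-O^*(T^6e^{-cn}),\qquad t\le T^3 .
\end{equation}
The constant $c$ does not depend on $A$. We fix $A$ so that the errors in
(\ref{upper}) and (\ref{lower}) are at most $T^{-3}$ for large $T$.\\

\noindent{\it Step 3: the chain.}
Let $w=T^{-3}\int_0^{T^3}w(t)\dd t$. Then
\[
 Mw=T^{-3}\bigl(w(T^3)-w(0)\bigr)\ge-T^{-3}w(0).
\]
Discard the states with $w_\alpha=0$. On the others put
\[
 \beta_\alpha=w_\alpha g_\alpha,\qquad
 r_{\alpha\alpha'}=\frac{M_{\alpha'\alpha}w_\alpha}{w_{\alpha'}}
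 \quad(\alpha\ne\alpha').
\]
These rates are nonnegative constants, and the corresponding diagonal entries are
$r_{\alpha\alpha}=M_{\alpha\alpha}-(Mw)_\alpha/w_\alpha$. Therefore
\[
\begin{split}
 \sum_{\alpha'}r_{\alpha\alpha'}\beta_{\alpha'}
 &\le w_\alpha\sum_{\alpha'\in\cA}M_{\alpha'\alpha}g_{\alpha'}-(Mw)_\alpha g_\alpha\\
 &\le\cL\beta_\alpha+w_\alpha|\varepsilon_\alpha|+T^{-3}w_\alpha(0)g_\alpha .
\end{split}
\]
So (\ref{defect}) holds with $\epsilon=O(T^{-3})$.
The drifts prescribed in Theorem~\ref{comp} are those in (\ref{drift}).
That theorem, with (\ref{upper}) and (\ref{lower}), gives
$\|P-\tilde P\|_T=O(T^{-2})$.

Finally, restore the original $U_i$ in (\ref{drift}). This does not change the HMM
before $|Y|$ reaches $3n$. By (\ref{exit}) and the bound just proved, that happens
before time $T$ with probability $O(T^{-2})$.
\hfill////

\begin{cor}\label{notest}
Assume (A) and (B). There is $C$ such that, for large $T$ and
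$N\ge C(\log T)^{5d+4}$, every test of level $a$ for the hypothesis
$\mathcal{H}_N$ has power at most $a+1/T$ against $P$. The test may use both $X$
and $Y$ on $[0,T]$.
\end{cor}
{\it Proof:} Take $U_i=0$ in Theorem~\ref{main}. \hfill////

\begin{cor}\label{ou}
Assume (A) and (B), and let $T$ be large.
\begin{enumerate}
\item If every $\mu_i$ is a gradient, in particular if $d=1$, the HMM in
Theorem~\ref{main} can be taken to be a Markov-switching Ornstein--Uhlenbeck
process,
\begin{equation}\label{sou}
 \dd Y_t=-\frac{Y_t-\theta_{\xi_t}}{s_{\xi_t}}\dd t+\dd\tilde W_t .
\end{equation}
\item Without the gradient condition, the joint law of $X$ and the first
coordinate of $Y$ on $[0,T]$ is within $1/T$ in total variation of a scalar model
(\ref{sou}) with $O((\log T)^{5d+4})$ states.
\end{enumerate}
\end{cor}
{\it Proof:} For the first claim choose $U_i$ with $\nabla U_i=\mu_i$.
For the second take $U_i(y)=\int_0^{y_1}\mu_i^1(t,y_2,\dots,y_d)\dd t$, where
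$\mu_i^1$ is the first component of $\mu_i$. Its gradient has linear growth in the
tube, and the first component of (\ref{drift}) is
$-(y_1-\theta_{\alpha,1})/s_\alpha$.
\hfill////

\begin{rem}\upshape
The case $k=1$ is included. A nonlinear scalar diffusion satisfying (A) and (B)
cannot be told apart from a linear one with polylogarithmically many autonomous
regimes. We have not optimized the exponent $5d+4$, and we claim no bound on the
rates $r_{\alpha\alpha'}$.
\end{rem}

\section{The number of states under complete observations}
We now show that a power of $\log T$ cannot be avoided in Theorem~\ref{main}.
We say that $P$ is {\it separated} from a family of sets of laws $\mathcal{N}_T$ if
there are events $E_T$, determined by $(X,Y)$ on $[0,T]$, such that
\[
 P(E_T)\to1,\qquad\sup_{\tilde P\in\mathcal{N}_T}\tilde P(E_T)\to0
 \qquad(T\to\infty).
\]
The events may depend on $P$.

A {\it cycle} is a closed walk $\mathsf{c}=(j_0,j_1,\dots,j_L=j_0)$ in the graph of
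Section~2; it may repeat vertices. Put $|\mathsf{c}|=L$ and
\[
 p_{\mathsf{c}}(y)=\prod_{l=1}^Lq_{j_lj_{l-1}}(y).
\]
Let $\nu$ be the maximum over $y$ of the dimension of the span of the vectors
$\nabla\log p_{\mathsf{c}}(y)$. Thus $0\le\nu\le d$, and $\nu\ge1$ exactly when some
cycle product is not constant.

Under an HMM with $N$ states, the conditional laws of the future of $X$ span a
space of dimension at most $N$. The next lemma shows that under $P$ the future of
$X$ encodes all cycle products at the present position.

\begin{lem}\label{est}
Fix $i$ and a ball $B$. Let $M$ be a large integer, and let $\mathsf{c}$ be a cycle
from $i$ with $|\mathsf{c}|\le M/2$. The empty cycle, with $p_{\mathsf{c}}=1$, is
allowed. There is a function $\psi_{\mathsf{c}}$ of the path of $X$ on $[0,1]$ such
that
\[
 |\psi_{\mathsf{c}}|\le M^{5M},\qquad
 \sup_{y\in B}\bigl|E_{(i,y)}[\psi_{\mathsf{c}}]-p_{\mathsf{c}}(y)\bigr|
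 \le(C/M)^M ,
\]
where $C$ does not depend on $M$ or $\mathsf{c}$.
\end{lem}
{\it Proof:} Let $L=|\mathsf{c}|$, and let $I_t$ be the indicator that the sequence
of states visited by $X$ on $[0,t]$ is exactly $\mathsf{c}$.
Consider $Y$ together with the number of completed steps of $\mathsf{c}$, killed
when $X$ makes any other jump. Its generator is
\[
 \hat\cL f(l,y)=\Bigl(\frac12\Delta+\langle\mu_{j_l},\nabla\rangle+q_{j_lj_l}\Bigr)
 f(l,y)+1_{\{l<L\}}q_{j_{l+1}j_l}(y)f(l+1,y).
\]
For $f(l,y)=1_{\{l=L\}}$ we have $\hat\cL^Lf(0,y)=p_{\mathsf{c}}(y)$.
Let $B'$ be the ball concentric with $B$ of twice the radius.
Apply Cauchy's estimate on $M+1$ nested complex neighbourhoods of $B'$ with gaps of
order $1/M$. This gives $|\hat\cL^mf|\le(CM^2)^m$ on $B'$ for $m\le M$.

Starting in $B$, the probability of leaving $B'$ by a small time $t$ is at most
$Ce^{-c/t}$. Iterate Dynkin's formula $M$ times, stopped at this exit.
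For $y\in B$ and $t\le M^{-6}$ we obtain
\[
 \Bigl|E_{(i,y)}[I_t]-\sum_{m<M}\frac{t^m}{m!}\hat\cL^mf(0,y)\Bigr|
 \le\frac{(CM^2t)^M}{M!}+Ce^{-c/t}\le(CM^{-5})^M .
\]
By Lagrange's formula, each coefficient of a polynomial of degree less than $M$ is
a linear combination of its values at $1,\dots,M$. The absolute values of the
weights sum to at most $M(M+1)2^{M-1}$. After rescaling, the $L$th derivative at
zero is a combination of the values at $t_l=lM^{-7}$, $1\le l\le M$, with weights
$\lambda_l$ such that
\[
 \sum_l|\lambda_l|\le C^ML!\,M^{7L}\le C^MM^{4M}.
\]
Take $\psi_{\mathsf{c}}=\sum_l\lambda_lI_{t_l}$.
\hfill////

\begin{thm}\label{rank}
Assume (A), (B), irreducibility and $\nu\ge1$. There is $c>0$ such that $P$ is
separated from $\mathcal{H}_{N(T)}$ whenever
\[
 N(T)\le c\Bigl(\frac{\log T}{\log\log T}\Bigr)^{\nu}.
\]
\end{thm}
{\it Proof:} We may take $T$ to be an integer. Fix a state $i$.
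Any cycle can be inserted into a cycle from $i$ that visits all states.
So there are cycles $\mathsf{c}_1,\dots,\mathsf{c}_\nu$ from $i$ whose products
$p_1,\dots,p_\nu$ have linearly independent gradients on some ball $B$.

Let $D=\lfloor c_0\log T/\log\log T\rfloor$ with a small constant $c_0$.
For $a\in\{0,\dots,D-1\}^\nu$, the function $p^a=\prod_lp_l^{a_l}$ is the product of
a cycle from $i$. Let $\psi_a$ be given by Lemma~\ref{est} with
$M=2D\sum_l|\mathsf{c}_l|$. Define vectors of length $D^\nu$ by
\[
 \phi(j,y)=1_{\{j=i,\,y\in B\}}(p^a(y))_a,\qquad
 \Psi_m=(\psi_a(X_{m+\cdot}))_a ,
\]
and put
\[
 \hat H=\frac1T\s\!\!\sum_{m=1}^{T-1}\phi(Z_m)\Psi_m^{\top}.
\]
Let $E_T$ be the event that the least singular value of $\hat H$ is at least
$D^{-D/2}$. Each summand has Frobenius norm at most $D^{CD}$.

Consider any HMM with fewer than $D^\nu$ states. The conditional expectation of
$\Psi_m$ given the past of $(\xi,Y)$ up to time $m$ is a fixed function of $\xi_m$.
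Replacing $\Psi_m$ by it turns $\hat H$ into a matrix of rank less than $D^\nu$.
The change is an average of martingale differences, with mean square norm at most
$D^{CD}/T$. Hence $\tilde P(E_T)\le D^{CD}/T$. For small $c_0$ this tends to zero,
uniformly over all such HMMs.

Under $P$, replace $\Psi_m$ by $E[\Psi_m|Z_m]$ and use Lemma~\ref{est}.
Then replace $\phi\phi^\top(Z_m)$ by its conditional expectation given $Z_{m-1}$.
Both martingale errors are bounded as above. So, with probability tending to one,
$\hat H$ is within $D^{-D}$ of
\[
 \frac1T\sum_{m=1}^{T-1}E[\phi\phi^\top(Z_m)\,|\,Z_{m-1}].
\]
By Lemma~\ref{rec}, with probability tending to one this symmetric matrix dominates
$c\int_B\phi\phi^\top(i,y)\dd y$.
The image of Lebesgue measure on $B$ under $(p_1,\dots,p_\nu)$ dominates a multiple
of Lebesgue measure on a cube. By expansion in Legendre polynomials, the
coefficients of a polynomial of degree less than $D$ in each variable are at most
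$C^D$ times its $L^2$ norm on this cube. So the least eigenvalue of
$\int_B\phi\phi^\top(i,y)\dd y$ is at least $C^{-D}$.
Thus $P(E_T)\to1$.
\hfill////\\

All values $1\le\nu\le d$ occur. For instance, take a star graph with $\nu$ leaves,
a logistic function of $y_l$ as the rate to the $l$th leaf, and constant return
rates. So the exponent in Theorem~\ref{main} must grow linearly with $d$.

\section{The critical force}
The traps in Theorem~\ref{main} become stiffer as $T$ grows. It is therefore natural
to limit the force in place of the number of states.

Let $\mathcal{E}_K$ be the set of laws of $(X,Y)$ on $[0,T]$ that can be realized
as follows. There is a filtration $(\mathcal{G}_t)$ with a
$(\mathcal{G}_t)$-Brownian motion $\tilde W$. The whole step path $X$ and a
measurable random field $b(t,y)$ with $|b|\le K$ are $\mathcal{G}_0$-measurable.
The process $Y$ is adapted, and
\[
 \dd Y_t=\{\mu_{X_t}(Y_t)+b(t,Y_t)\}\dd t+\dd\tilde W_t,\qquad Y_0=y_0 .
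\]
The environment $(X,b)$ is thus independent of the noise, but it need not be finite
or Markov. The class contains every HMM with
$|b_\alpha-\mu_{\chi(\alpha)}|\le K$. Define
\begin{equation}\label{gamma}
 \gamma=\sup_{y\in\mathbb{R}^d}\ \sup_{\mathsf{c}}
 \frac{|\nabla\log p_{\mathsf{c}}(y)|}{|\mathsf{c}|},
\end{equation}
where $\mathsf{c}$ ranges over nonempty cycles, and $\gamma=0$ if there are none.
It is finite by (A), and positive exactly when $\nu\ge1$.

\begin{thm}\label{force}
Assume (A) and (B), and let $K=K(T)=\kappa\log T/\log\log T$ with $\kappa>0$.
\begin{enumerate}
\item If $\kappa>\gamma/2$, then
$\inf_{\tilde P\in\mathcal{E}_K}\|P-\tilde P\|_T\to0$.
\item If $\kappa<\gamma/2$ and the system is irreducible, then $P$ is separated
from $\mathcal{E}_K$.
\end{enumerate}
\end{thm}
In both parts of the proof, $n=\log T$ and
$W_t=Y_t-y_0-\int_0^t\mu_{X_s}(Y_s)\dd s$.
The process $W$ is a function of the record, and it is a Brownian motion under $P$.\\

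\noindent{\it Proof of 1:} We take the path of $X$ on $[0,T+1]$ as the environment.
Let $\mathcal{G}_t$ be generated by this path and by $Y$ on $[0,t]$, with the usual
augmentation. Put $\Phi^x(t,y)=E^x[H^x_{t,T+1}\,|\,Y_t=y]$.
By (\ref{law}), the law of $Y$ given $X=x$ has the density process
$H^x_{0,t}\Phi^x(t,Y_t)/\Phi^x(0,y_0)$ with respect to $P^x$.
By the Feynman--Kac formula between the jumps of $x$, this is the stochastic
exponential of $\int\langle\nabla\log\Phi^x(t,Y_t),\dd W_t\rangle$.

Define $\tilde P\in\mathcal{E}_K$ by keeping the law of $X$ and taking
\[
 b=\nabla\log\Phi^X\,1_{\{|\nabla\log\Phi^X|\le K\}}.
\]
The two conditional densities agree on the event
\begin{equation}\label{good}
 |\nabla\log\Phi^X(t,Y_t)|\le K\quad\text{for almost every }t\le T .
\end{equation}
It suffices to show that its probability under $P$ tends to one.

We use a formula of Bismut type~\cite{Bi}. Let $\tau=(\log n)^3/n$, and put
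$\lambda_s=(1-(s-t)/\tau)^+$ for $s\ge t$.
Start $Y$ from $y$ at time $t$, and let $Y^v_s=Y_s+\lambda_sv$ for
$v\in\mathbb{R}^d$. By Girsanov's theorem, $\Phi^x(t,y+v)$ is the expectation of
$H^x_{t,T+1}(Y^v)$ times the stochastic exponential of
\[
 \int_t^{t+\tau}\Bigl\langle\frac v\tau+\mu_{x_s}(Y^v_s)-\mu_{x_s}(Y_s),
 \dd W_s\Bigr\rangle .
\]
The bounds in (A) allow differentiation at $v=0$. With the Bayes formula we get
\begin{equation}\label{bismut}
 \nabla\log\Phi^X(t,Y_t)=E[\Xi_t\,|\,\mathcal{G}_t],
\end{equation}
\[
\begin{split}
 \Xi_t={}&\frac{W_{t+\tau}-W_t}{\tau}+\frac1\tau\int_t^{t+\tau}(I_s-I_t)\dd s
 +\int_t^{t+\tau}\lambda_s\nabla q_{X_sX_s}(Y_s)\dd s\\
 &+\sum_{t<t_l\le t+\tau}\lambda_{t_l}\nabla\log q_{(l)}(Y_{t_l}).
\end{split}
\]
Here $I_t=\int_0^t\nabla\mu_{X_s}(Y_s)^\top\dd W_s$, and $\nabla\mu_i$ is the
Jacobian matrix.

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)\gamma/2<\kappa$. Let
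$J=\lceil(1+\epsilon)n/(2\log n)\rceil$ and $\tau'=1/(n\log n)$.
Let $\Omega_T$ be the event that, on $[0,T+1]$ and for a large constant $C$,
\begin{itemize}
\item $W$ and $I$ oscillate by at most $C\sqrt{n\tau}$ on intervals of length $\tau$;
\item $|Y|\le Cn$, and $W$ oscillates by at most $C\sqrt{n\tau'}$ on intervals of
length $\tau'$;
\item $X$ has at most $J$ jumps in every interval of length $\tau$.
\end{itemize}
The first two conditions fail with probability $O(T^{-1/2})$, by the exponential
martingale inequality and (\ref{exit}). Since the rates are bounded, the third fails
with probability at most
\[
 \frac{CT}{\tau}\,\frac{(C\tau)^J}{J!}=T^{-\epsilon+o(1)} .
\]

On $\Omega_T$ the first three terms of $\Xi_t$ are
$O(\sqrt{n/\tau})=O(n/(\log n)^{3/2})=o(J)$.
For the last term, cut $(t,t+\tau]$ into $O((\log n)^4)$ intervals of length at most
$\tau'$. On each of them $Y$ and $\lambda$ oscillate by $o(1)$, so freezing them
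costs $o(1)$ per jump. A walk with $m$ steps splits into cycles and fewer than $k$
remaining steps. Hence, along such a walk and for fixed $y$,
\[
 \Bigl|\sum_l\nabla\log q_{(l)}(y)\Bigr|\le\gamma m+C .
\]
It follows that $\Xi^*=\sup_{t\le T}|\Xi_t|\le(\gamma+o(1))J\le K-1$ on $\Omega_T$
for large $T$.

The suprema of $\tau|\Xi_t|$ over unit intervals have uniformly bounded exponential
moments. So $\|\Xi^*\|_{L^2}\le Cn/\tau$, and $E[\Xi^*1_{\Omega_T^c}]\to0$ by the
Cauchy--Schwarz inequality. By Doob's inequality, the martingale
$E[\Xi^*1_{\Omega_T^c}|\mathcal{G}_t]$ stays below one with probability tending to
one. By (\ref{bismut}), the event (\ref{good}) then occurs.
\hfill////\\

\noindent{\it Proof of 2:} The test looks at the displacement just before a burst of
switches. Choose $\epsilon\in(0,1/3)$ with
$\kappa<(1-3\epsilon)(1-\epsilon)\gamma/2$.
Choose a cycle $\mathsf{c}$ from a state $i$, a unit vector $v$ and a ball $B$ such
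that
\[
 \langle v,\nabla\log p_{\mathsf{c}}(y)\rangle\ge(1-\epsilon)\gamma|\mathsf{c}|,
 \qquad y\in B .
\]
Now let $J$ be the largest multiple of $|\mathsf{c}|$ below
$(1-\epsilon)n/(2\log n)$, and let $\tau=1/(n\log n)$. Then
\[
 J\tau\to0,\qquad J^2\tau\to\infty,\qquad
 K\le(1-3\epsilon)\gamma J\quad\text{for large }T .
\]
For an integer $m\le T-1$, let $F_m$ be the following event:
$Z_m\in\{i\}\times B$, the process $X$ does not jump in $(m,m+\tau]$, and in
$(m+\tau,m+2\tau]$ it makes exactly $J$ jumps, going around $\mathsf{c}$.
Let $\sigma$ be the first $m$ for which $F_m$ occurs. Let $E_T$ be the event that
$\sigma$ exists and
\[
 \langle v,W_{\sigma+\tau}-W_\sigma\rangle>(1-2\epsilon)\gamma J\tau .
\]

Under any law in $\mathcal{E}_K$ we have $F_m\in\mathcal{G}_m$, so $\sigma$ is a
$(\mathcal{G}_t)$-stopping time. The event $E_T$ requires
$\langle v,\tilde W_{\sigma+\tau}-\tilde W_\sigma\rangle>\epsilon\gamma J\tau$. Hence
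\[
 \sup_{\tilde P\in\mathcal{E}_K}\tilde P(E_T)
 \le e^{-\epsilon^2\gamma^2J^2\tau/2}\to0 .
\]

To treat $P$, start the system at $(i,y)$ with $y\in B$. Fix a path $x$ on
$[0,2\tau]$ as in $F_0$, and let $W^*=\sup_{s\le2\tau}|W_s|$.
Under $P^x$, Gronwall's lemma gives $|Y_s-y-W_s|\le C\tau(1+W^*)$. By Taylor's
formula,
\[
 H^x_{0,2\tau}=p_{\mathsf{c}}(y)^{J/|\mathsf{c}|}e^{\Theta+R},\qquad
 \Theta=\sum_{l=1}^J\langle\nabla\log q_{(l)}(y),W_{t_l}\rangle,
\]
with $|R|\le CJ(\tau+(W^*)^2)$.
Let $\dd\hat P=e^\Theta\dd P^x/E^x[e^\Theta]$. By the Cameron--Martin theorem,
\[
 W_s=\hat W_s+\int_0^s\sum_{t_l>r}\nabla\log q_{(l)}(y)\,\dd r
\]
with a $\hat P$-Brownian motion $\hat W$. The drift is $O(J)$, and on $[0,\tau]$ it
equals $J\nabla\log p_{\mathsf{c}}(y)/|\mathsf{c}|$. Thus
\[
 |R|\le C\Bigl(1+J\sup_{s\le2\tau}|\hat W_s|^2+J^3\tau^2\Bigr).
\]
Since $J\tau\to0$, this gives
\[
 \hat E[e^{2|R|}]\le Ce^{CJ^3\tau^2},\qquad\hat E[e^R]\ge ce^{-CJ^3\tau^2}.
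\]
By (\ref{law}) and the Cauchy--Schwarz inequality, the conditional probability given
$X=x$ on $[0,2\tau]$ that $\langle v,W_\tau\rangle\le(1-2\epsilon)\gamma J\tau$ is at
most
\begin{equation}\label{miss}
 \frac{\hat E\bigl[e^R;\ \langle v,\hat W_\tau\rangle\le-\epsilon\gamma J\tau\bigr]}
 {\hat E[e^R]}
 \le C\exp\Bigl(CJ^3\tau^2-\frac{\epsilon^2\gamma^2J^2\tau}{4}\Bigr).
\end{equation}
This tends to zero, uniformly in $x$ and $y\in B$. Also $E^x[e^\Theta]\ge1$, so
\[
 P_{(i,y)}(F_0)\ge\frac{\tau^J}{J!}\,C^{-J}e^{-CJ^3\tau^2}
 =T^{-(1-\epsilon)+o(1)} .
\]
By Lemma~\ref{rec}, with probability tending to one there are at least $cT$ integers
$m\le T-1$ with $Z_m\in\{i\}\times B$. At each of them, $F_m$ has conditional
probability at least $T^{-1+\epsilon/2}$. So $\sigma$ exists with probability tending
to one. The Markov property at the integer times and (\ref{miss}) now give
$P(E_T)\to1$.
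\hfill////

\begin{rem}\upshape
Take $d=1$, $k=2$, $\mu_i(y)=-(y-a_i)$, $q_{12}=1$ and $q_{21}(y)=1/(1+e^{-y})$.
Then $\nu=1$ and $\gamma=1/2$. For large $T$, a complete record rules out every HMM
with at most $c\log T/\log\log T$ states. It also rules out every autonomous
environment whose extra force is at most $\kappa\log T/\log\log T$ with
$\kappa<1/4$, and the constant $1/4$ is sharp. It cannot rule out a
Markov-switching Ornstein--Uhlenbeck process with $O((\log T)^9)$ states.

Theorem~\ref{main} and the first part of Theorem~\ref{force} remain true when $X$
is hidden, since discarding data can only reduce the total variation distance.
The two converses use $X$. The thresholds for the observation of $Y$ alone may be
smaller, and we have not determined them.
\end{rem}

\end{document}
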